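# A SHORT PROOF OF THE LIMIT THEOREMS FOR PROPORTIONAL HAZARDS MODELS WITH CONTINUOUS MARKS

Claude

*Autonomous unpublished manuscript*

Sun, Gilbert and McKeague [*Ann. Statist.* **37** (2009) 394–426] showed that the local partial likelihood estimator in the mark-specific proportional hazards model is uniformly consistent and asymptotically normal. This article gives a short proof under slightly weaker conditions. The observed failures are treated as an i.i.d. regression sample, and the only limit theorem required is Lyapunov's. One further inequality, a fourth moment bound, yields their two functional limit theorems. The one for the cumulative regression coefficient needs a centering term that is missing from the original statement, as an example shows. The term is negligible when the bandwidth satisfies $nh^4\to0$.

*AMS subject classifications.* Primary 62N02; secondary 62G20.

*Key words and phrases.* Asymptotic normality, competing risks, kernel smoothing, local partial likelihood, Schoenfeld residuals.

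**1. Introduction.** Cox regression for cause-specific hazards goes back to Prentice et al. [9]. Sometimes the cause of failure is a continuous mark, such as the genetic distance from an infecting virus to a vaccine strain. No two failures then share a cause, and information must be pooled over nearby marks. For this setting Sun, Gilbert and McKeague [12] modeled the hazard of failure at time $t$ with mark $v$ by

$$\lambda(t,v|z(t))=\lambda_0(t,v)\exp\{\beta(v)^Tz(t)\},\tag{1}$$

and estimated $\beta(v)$ by maximizing a kernel-weighted partial likelihood with bandwidth $h$. Their main result is that the estimator is uniformly consistent and is asymptotically normal at rate $(nh)^{1/2}$. Sun and Gilbert [11] and Gilbert and Sun [5] extended the method to missing marks. Cai and Sun [4] and Tian, Zucker and Wei [13] had earlier studied analogous estimators of time-varying coefficients.

The proof in [12] reaches the normal limit through weak convergence of processes. It uses a bracketing argument for a random field indexed by time and mark, a functional limit theorem for the score, a uniform argmax lemma, two lemmas from other papers and an almost sure representation.

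In this article we show that none of these steps is needed. Given the time and mark of a failure, the covariate of the failing subject follows an exponential tilt of the covariate distribution among those at risk. Up to an error of order $n^{-1/2}$, the local score is therefore an ordinary kernel average of i.i.d. variables, and that error is negligible on the scale $(nh)^{-1/2}$. Concavity transfers the behavior of the score to the estimator.

We also prove the two functional limit theorems of [12], both from one moment inequality. The second, for the cumulative coefficient, is false as printed for some of the bandwidths it allows. We prove it for all those bandwidths with the appropriate centering.

The individual devices are classical. The tilted distribution underlies the residuals of Schoenfeld [10] and is used explicitly by Xu and O'Quigley [15]. Concavity arguments for Cox regression are due to Andersen and Gill [1] and Hjort and Pollard [6]. Bounding a kernel average through the variation of the kernel goes back to Nadaraya [8] and also occurs in [12]. The use of fourth moments and a grid to prove tightness follows Billingsley [2]. Undersmoothing is a familiar requirement for integrated kernel estimators [3, 13], and we claim no novelty for the condition $nh^4\to0$.

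Section 2 defines the estimator and states the theorems, numbered as in [12]. Section 3 gives the example, and Section 4 comments on the conditions. All proofs are in the Appendix.

## 2. Mark-specific proportional hazards model.

2.1. *Local partial likelihood.* The data $(X_i,\delta_i,\delta_iV_i,Z_i)$, $i=1,\dots,n$, are i.i.d. Here $X_i$ is a right-censored failure time, $\delta_i$ indicates failure, $V_i\in[0,1]$ is the mark and $Z_i(\cdot)$ is a covariate process in $\mathbb R^p$. Follow-up ends at time $\tau$. Write $Y_i(t)=I(X_i\ge t)$ and $N_i(t,v)=I(X_i\le t,\delta_i=1,V_i\le v)$. For $j=0,1,2$, let

$$S^{(j)}(t,\theta)=n^{-1}\sum_iY_i(t)e^{\theta^TZ_i(t)}Z_i(t)^{\otimes j},\qquad s^{(j)}=ES^{(j)},$$

where $z^{\otimes j}$ stands for $1$, $z$ and $zz^T$, respectively. With $0/0=0$, put

$$\bar Z=\frac{S^{(1)}}{S^{(0)}},\qquad m=\frac{s^{(1)}}{s^{(0)}},\qquad J_n=\frac{S^{(2)}}{S^{(0)}}-\bar Z^{\otimes2},\qquad J=\frac{s^{(2)}}{s^{(0)}}-m^{\otimes2},$$

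$$q(t,v)=\lambda_0(t,v)s^{(0)}(t,\beta(v)),\qquad \Sigma(v)=\int_0^\tau J(t,\beta(v))q(t,v)\,dt.$$

Let $K$ be a kernel, so that $\int K=1$, and set $K_h(x)=K(x/h)/h$ and $\nu_0=\int K^2$. Define

$$\Delta_i=\delta_iI(X_i\le\tau),\qquad \zeta_i=Z_i(X_i),\qquad w_i(v)=n^{-1}\Delta_iK_h(V_i-v).$$

Terms with $\Delta_i=0$ are always read as zero. After division by $n$, and up to a term free of $\theta$, the local log partial likelihood of [12] is

$$l_n(v,\theta)=\sum_iw_i(v)\{\theta^T\zeta_i-\log S^{(0)}(X_i,\theta)\}.\tag{2}$$

Its gradient at $\theta=\beta(v)$ and its negative Hessian are

$$U_n(v)=\sum_iw_i(v)\{\zeta_i-\bar Z(X_i,\beta(v))\},\qquad \Sigma_n(v,\theta)=\sum_iw_i(v)J_n(X_i,\theta).\tag{3}$$

For $K\ge0$, the estimator $\hat\beta(v)$ maximizes (2) over $\mathbb R^p$. We also allow kernels that change sign. In that case (2) need not be concave, and the maximum is taken over the cube $\Theta$ below.

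2.2. *Asymptotic results.* Let $\Theta=[-M,M]^p$, and let $|\cdot|$ be the Euclidean norm of a vector or matrix.

CONDITION A.

- (A.1) The function $\beta:[0,1]\to(-M,M)^p$ is twice continuously differentiable, $\partial^2\lambda_0/\partial v^2$ is continuous on $[0,\tau]\times[0,1]$, and $Z_i$ is left-continuous.
- (A.2) For $j=0,1,2$, the function $s^{(j)}$ is continuous on $[0,\tau]\times\Theta$, and the supremum of $|S^{(j)}-s^{(j)}|$ over this set is $O_p(n^{-1/2})$.
- (A.3) On the same set $s^{(0)}>0$, and every $\Sigma(v)$ is positive definite.
- (A.4) In the filtration generated by the whole sample, $N_i(dt,du)$ has compensator $Y_i(t)\lambda(t,u|Z_i(t))\,dt\,du$.
- (A.5) The kernel is symmetric, has bounded variation and vanishes off $[-1,1]$. Also, $nh^2\to\infty$ and $nh^5\to0$.

This is Condition A of [12], with (A.4) written in the form in which it is used there. Two requirements of their (A.1) have been dropped: the exponential moment condition and the bounded variation of $Z_i$.

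Let $M_i$ be $N_i$ minus its compensator. For a deterministic $p\times p$ matrix function $A$, define

$$\tilde W_A(v)=n^{-1/2}\sum_i\int_a^v\int_0^\tau A(u)\{Z_i(t)-m(t,\beta(u))\}M_i(dt,du).\tag{4}$$

Weak convergence of processes refers to the uniform norm on $[a,b]$.

THEOREM 1. *Assume* (A.1)–(A.4), *and let $A$ be continuous on $[a,b]\subset[0,1]$. Then $\tilde W_A$ converges weakly to a continuous mean-zero Gaussian martingale $W_A$ with $\operatorname{Cov}W_A(v)=\int_a^vA(u)\Sigma(u)A(u)^T\,du$.*

In the remaining theorems $0<a<b<1$. The next two form the main result. Their proofs do not use Theorem 1.

THEOREM 2. *Under Condition* A, $\sup_{a\le v\le b}|\hat\beta(v)-\beta(v)|\xrightarrow{P}0$.

THEOREM 3. *Under Condition* A, *for every $v\in[a,b]$,*

$$(nh)^{1/2}\{\hat\beta(v)-\beta(v)\}\xrightarrow{\mathcal D}N(0,\nu_0\Sigma(v)^{-1}).$$

The last theorem concerns $B(v)=\int_a^v\beta(u)\,du$ and $\hat B(v)=\int_a^v\hat\beta(u)\,du$. Define the smoothing bias

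$$\rho_h(v)=\Sigma(v)^{-1}\int_0^1\int_0^\tau K_h(u-v)\{m(t,\beta(u))-m(t,\beta(v))\}q(t,u)\,dt\,du.\tag{5}$$

With $\hat A(v)=\Sigma_n(v,\hat\beta(v))^{-1}$, the covariance estimator of [12] is

$$\hat\Sigma_{\hat A}(v)=n^{-1}\sum_i\Delta_iI(a<V_i\le v)\hat A(V_i)J_n(X_i,\hat\beta(V_i))\hat A(V_i)^T.\tag{6}$$

THEOREM 4. *Under Condition* A, *$\rho_h=O(h^2)$ uniformly on $[a,b]$, and*

$$n^{1/2}\Big\{\hat B(v)-B(v)-\int_a^v\rho_h(u)\,du\Big\}$$

*converges weakly to $W_{\Sigma^{-1}}(v)$. In particular, $n^{1/2}(\hat B-B)$ has this limit if $nh^4\to0$ or if $\beta$ is constant. The estimator* (6) *is uniformly consistent for the limiting covariance $\int_a^v\Sigma(u)^{-1}du$.*

Theorem 4 of [12] asserts this limit without the centering. Since the centering is deterministic, that assertion holds exactly when $\int_a^v\rho_h=o(n^{-1/2})$ uniformly in $v$.

**3. An example.** Let $Z=\pm1$ with equal probabilities, let censoring occur only at $\tau$, and take

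$$\beta(v)=v-1/2,\qquad \lambda_0(t,v)=1/\cosh\beta(v).$$

Then $\lambda(t,v|z)=1+z\tanh\beta(v)$, which integrates to one over $v$. The failure time is therefore standard exponential and independent of $Z$, and

$$s^{(0)}(t,\theta)=e^{-t}\cosh\theta,\quad m(t,\theta)=\tanh\theta,\quad q(t,v)=e^{-t},\quad \Sigma(v)=\frac{1-e^{-\tau}}{\cosh^2\beta(v)}.$$

Conditions (A.1)–(A.4) hold with $M=1$, as do the two requirements that we dropped. For (A.2), note that each $S^{(j)}$ is a combination, with bounded coefficients, of two empirical subsurvival functions.

Use the Epanechnikov kernel, for which $\int s^2K(s)\,ds=1/5$. Uniformly in $v\in[a,b]$,

$$\rho_h(v)=\cosh^2\beta(v)\int K(s)\{\tanh(\beta(v)+hs)-\tanh\beta(v)\}\,ds=-\frac{h^2}5\tanh\beta(v)+O(h^4).$$

On $[a,b]=[1/2,3/4]$, Theorem 4 gives

$$n^{1/2}\{\hat B(b)-B(b)\}=-n^{1/2}h^2\{\tfrac15\log\cosh\tfrac14+o(1)\}+O_p(1).$$

The bandwidth $h=n^{-2/9}$ satisfies (A.5), and it sends the right side to $-\infty$ in probability. The discrepancy with [12] arises from the remainder $O_p(n^{1/2}h^{5/2})$ in their equation (16). For their Theorem 4 that equation must be divided by $h^{1/2}$, which leaves $O_p(n^{1/2}h^2)$.

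**4. Discussion.** The proof shows what each bandwidth condition is for. At a single mark, the first bound in (8) below can replace the second throughout the proofs of Theorems 2 and 3. Theorem 3 therefore remains true when $nh^2\to\infty$ is weakened to $nh\to\infty$. The stronger condition gives uniformity in $v$. It also makes the integrated linearization error, of order $(nh)^{-1}$, negligible in Theorem 4. The condition $nh^5\to0$ removes the bias of $\hat\beta(v)$, whereas removing that of $\hat B(v)$ in general requires $nh^4\to0$.

## APPENDIX

Besides the law of large numbers and Lyapunov's central limit theorem, we use three textbook facts.

- *Symmetrization and Doob's inequality* [7, 14]. Let $\sigma_i$ be independent random signs, independent also of the i.i.d. integrable processes $F_i$. Then $E\sup_v|\sum_i\{F_i(v)-EF_i(v)\}|\le2E\sup_v|\sum_i\sigma_iF_i(v)|$. For constants $x_i$, $E\max_k|\sum_{i\le k}\sigma_ix_i|^2\le4\sum_i|x_i|^2$.
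- *Burkholder's inequality* [7]. A martingale $L$ starting at zero, with quadratic variation $[L]$, satisfies $EL_\tau^4\le CE[L]_\tau^2$ for a universal $C$.
- *Kolmogorov's criterion* [2, 7]. Continuous processes $L_n$ on $[a,b]$ are tight if $L_n(a)=0$ and $E|L_n(v)-L_n(v')|^4\le C|v-v'|^2$ for all $n,v,v'$.

Theorems 2 and 3 need only the first of these, together with Lemmas A.1 and A.2.

Constants $C$ may change from line to line but do not depend on $n$, $h$ or $v$. Whenever $h$ appears, $n$ is large enough that $h<\min(a,1-b)$. Fix $M_0<M$ such that $\Theta_0=(-M_0,M_0)^p$ contains the range of $\beta$. For a function on $[0,1]$, write $\|\phi\|_{C^2}=\sum_{j=0}^2\sup|\phi^{(j)}|$.

The first lemma describes the failures as a regression sample.

LEMMA A.1. *Assume* (A.1)–(A.4).

(i) *On $\{\Delta_i=1\}$, the pair $(X_i,V_i)$ has subdensity $q$. Given $\Delta_i=1$ and $(X_i,V_i)=(t,u)$, the vector $\zeta_i$ has mean $m(t,\beta(u))$ and covariance $J(t,\beta(u))$.*

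(ii) *On $[0,\tau]\times\Theta_0$, $\partial m/\partial\theta=J$ and $\partial J/\partial\theta$ is bounded. Also, $\int_0^\tau\|q(t,\cdot)\|_{C^2}\,dt<\infty$.*

(iii) *For every Borel function $g\ge0$,*

$$E\{\Delta_ig(V_i)(1+|\zeta_i|)^4\}\le C\int_0^1g(u)\,du.\tag{7}$$

PROOF. For $\theta\in\Theta$, define the probability distribution

$$P_{t,\theta}(dz)=e^{\theta^Tz}P\{Y_i(t)=1,Z_i(t)\in dz\}/s^{(0)}(t,\theta).$$

It has mean $m(t,\theta)$ and covariance $J(t,\theta)$. Since $Z_i$ is predictable, (A.4) gives, for Borel $f\ge0$,

$$E\{\Delta_if(X_i,V_i,\zeta_i)\}=\int_0^1\int_0^\tau\int f(t,u,z)P_{t,\beta(u)}(dz)\,q(t,u)\,dt\,du.$$

This proves (i).

For $\theta\in\Theta_0$ and every $k$, we have $|z|^ke^{\theta^Tz}\le C_k\sum_\gamma e^{\gamma^Tz}$, where $\gamma$ runs over the corners of $\Theta$. Moreover, $s^{(0)}$ is bounded above and away from zero on $[0,\tau]\times\Theta$. Hence each absolute moment of $P_{t,\theta}$ is bounded on $[0,\tau]\times\Theta_0$. Differentiating under the expectation shows that each $\theta$-derivative of $s^{(0)}$ and of $\log s^{(0)}$ is bounded there too. The first two derivatives of $\log s^{(0)}$ are $m$ and $J$.

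By (A.1), $\lambda_0(t,\cdot)$ is an affine function plus a function whose $C^2$ norm is bounded in $t$. The $C^2$ and $L^1$ norms are equivalent on affine functions, so

$$\|q(t,\cdot)\|_{C^2}\le C\|\lambda_0(t,\cdot)\|_{C^2}\le C\Big\{1+\int_0^1q(t,u)\,du\Big\}.$$

As $\iint q\le1$, this proves (ii). Finally, (iii) holds because the conditional fourth moment of $\zeta_i$ and the subdensity $\int_0^\tau q(t,u)\,dt$ of $V_i$ are both bounded. □

The second lemma collects the usual bounds for a kernel average.

LEMMA A.2. *Assume Condition* A, *and let $\hat f(v)=\sum_iw_i(v)f(X_i,V_i,\zeta_i)$ for $v\in[a,b]$. If $|f(t,u,z)|\le\alpha(1+|z|)$, then*

$$E|\hat f(v)-E\hat f(v)|^2\le\frac{C\alpha^2}{nh},\qquad E\sup_v|\hat f(v)-E\hat f(v)|\le\frac{C\alpha}{n^{1/2}h}.\tag{8}$$

*If $f=f(t,u)$ and $\sup_t\|f(t,\cdot)\|_{C^2}\le\alpha$, then*

$$\Big|E\hat f(v)-\int_0^\tau f(t,v)q(t,v)\,dt\Big|\le C\alpha h^2.\tag{9}$$

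*Moreover, $\kappa_n=\sup_v\sum_i|w_i(v)|=O_p(1)$.*

PROOF. The variance bound follows from independence and (7) with $g(u)=K_h(u-v)^2$.

For the supremum, symmetrize, condition on the data and label the failures in increasing order of their marks. Write $f_i=\Delta_if(X_i,V_i,\zeta_i)$, and let $\mathrm{TV}(K)$ be the total variation of $K$ on $\mathbb R$. Summation by parts gives

$$\sup_v\Big|\sum_i\sigma_iw_i(v)f_i\Big|\le\frac{\mathrm{TV}(K)}{nh}\max_k\Big|\sum_{i\le k}\sigma_if_i\Big|.$$

By Doob's inequality and (7), the maximum has expectation at most $C\alpha n^{1/2}$. This proves (8). The same argument with $|K|$ in place of $K$ and $f=1$ gives $\kappa_n=O_p(1)$, since $E\sum_i|w_i(v)|\le C$.

For (9), write $E\hat f(v)=\int K(s)\phi(v+hs)\,ds$ with $\phi(u)=\int_0^\tau f(t,u)q(t,u)\,dt$. Lemma A.1(ii) gives $\|\phi\|_{C^2}\le C\alpha$. Now use Taylor's formula and the symmetry of $K$. □

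The third lemma is used only for Theorems 1 and 4. For predictable integrands $H=(H_1,\dots,H_n)$, write

$$\mathcal M_n(H)=n^{-1/2}\sum_i\int_0^1\int_0^\tau H_i(t,u)M_i(dt,du).$$

LEMMA A.3. *Assume* (A.1)–(A.4). *If $|H_i(t,u)|\le g(u)(1+|Z_i(t)|)$ for a bounded deterministic function $g$, then*

$$E|\mathcal M_n(H)|^4\le C\Big\{\Big(\int_0^1g^2\Big)^2+n^{-1}\int_0^1g^4\Big\}.$$

PROOF. Each component of $\mathcal M_n(H)$ is the value at $\tau$ of a martingale of finite variation. The compensators are continuous and the failure times are almost surely distinct. The quadratic variation is therefore at most $n^{-1}\sum_i\eta_i$, where the variables $\eta_i=\Delta_ig(V_i)^2(1+|\zeta_i|)^2$ are i.i.d. This average has second moment at most $(E\eta_1)^2+n^{-1}E\eta_1^2$. Apply (7) and Burkholder's inequality. □

PROOF OF THEOREM 1. The summands in (4) are i.i.d. with mean zero. By the martingale isometry and Lemma A.1(i), their covariance function is $\int_a^{v\wedge v'}A\Sigma A^T$. The central limit theorem gives convergence of the finite-dimensional distributions to those of a mean-zero Gaussian process with independent increments.

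Divide $(a,b]$ into $n$ equal cells, and let $W_n^\circ$ interpolate $\tilde W_A$ linearly between the grid points. By Lemma A.3, the increment between grid points at distance $r$ has fourth moment at most $C(r^2+r/n)\le Cr^2$. By linearity within cells, a bound $Cr^2$ holds for all increments of $W_n^\circ$. Thus $W_n^\circ$ is tight.

It remains to compare the two processes. Let $H_i$ be the integrand in (4). The total variation measure of $M_i$ is at most $2N_i-M_i$. So on a cell $Q$ the oscillation of $\tilde W_A$ is at most

$$2n^{-1/2}\sum_i\chi_i-\mathcal M_n(|H|I_Q),\qquad \chi_i=\Delta_iI(V_i\in Q)|H_i(X_i,V_i)|.$$

By (7), $E\chi_i^k\le C/n$ for $1\le k\le4$, and expanding the power gives $E(\sum_i\chi_i)^4\le C$. Together with Lemma A.3, this bounds the fourth moment of the oscillation by $Cn^{-2}$. Summing over the cells gives $E\sup_v|\tilde W_A(v)-W_n^\circ(v)|^4\le C/n$. □

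PROOF OF THEOREM 2. Put $D_n=\bar Z-m$. By (A.2) and (A.3),

$$\varepsilon_n=\sup_{[0,\tau]\times\Theta}(|D_n|+|J_n-J|)=O_p(n^{-1/2}).$$

Consider first the Hessian. Let $\Sigma(v,\theta)=\int_0^\tau J(t,\theta)q(t,v)\,dt$. For fixed $t$ the distributions $P_{t,\theta}$ have the same null sets, so their covariance matrices $J(t,\theta)$ have the same null space. Since $\Sigma(v,\beta(v))=\Sigma(v)$ is positive definite, so is every $\Sigma(v,\theta)$. By continuity, its eigenvalues are at least some $2c>0$ on $[a,b]\times\Theta$. Furthermore,

$$\sup_{[a,b]\times\Theta}|\Sigma_n(v,\theta)-\Sigma(v,\theta)|\xrightarrow{P}0.\tag{10}$$

Indeed, replacing $J_n$ by $J$ in (3) costs at most $\kappa_n\varepsilon_n$. Lemma A.2 then gives convergence uniformly in $v$ for each $\theta$. A finite net of values of $\theta$ suffices, because $J$ is uniformly continuous and $\kappa_n=O_p(1)$.

Next consider the score. With $\xi_i=\zeta_i-m(X_i,\beta(V_i))$,

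$$U_n(v)=\sum_iw_i(v)\xi_i-\sum_iw_i(v)D_n(X_i,\beta(v))+R_n(v),\tag{11}$$

where

$$R_n(v)=\sum_iw_i(v)\{m(X_i,\beta(V_i))-m(X_i,\beta(v))\}.$$

The first sum in (11) has mean zero by Lemma A.1(i), so it is uniformly $o_p(1)$ by (8). The second is at most $\kappa_n\varepsilon_n$ in norm. In $R_n(v)$, the expression in braces is at most $Ch$ in norm whenever $|V_i-v|\le h$. By Lemma A.2, uniformly in $v$,

$$|R_n(v)|\le Ch\kappa_n,\qquad ER_n(v)=O(h^2),\qquad E|R_n(v)-ER_n(v)|^2\le Ch/n.\tag{12}$$

Hence $\sup_v|U_n(v)|\xrightarrow{P}0$.

By (10), with probability tending to one all eigenvalues of $\Sigma_n$ on $[a,b]\times\Theta$ are at least $c$. Then $l_n(v,\cdot)$ has a unique maximizer $\tilde\beta(v)$ in $\Theta$, and Taylor's formula gives

$$0\le l_n(v,\tilde\beta(v))-l_n(v,\beta(v))\le|U_n(v)|\,|\tilde\beta(v)-\beta(v)|-\tfrac c2|\tilde\beta(v)-\beta(v)|^2.$$

Therefore

$$|\tilde\beta(v)-\beta(v)|\le2|U_n(v)|/c,\qquad a\le v\le b.\tag{13}$$

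So $\tilde\beta$ is uniformly consistent, and with probability tending to one it lies in $\Theta_0$ for all $v$. On that event $\hat\beta=\tilde\beta$. For a kernel that changes sign this is the definition. For $K\ge0$ it holds because a strict local maximum of a concave function is its unique global maximum. □

PROOF OF THEOREM 3. On the event just described, the gradient of (2) vanishes at $\hat\beta(v)$. Hence

$$U_n(v)=\bar\Sigma_n(v)\{\hat\beta(v)-\beta(v)\},\qquad \bar\Sigma_n(v)=\int_0^1\Sigma_n\big(v,(1-s)\beta(v)+s\hat\beta(v)\big)\,ds.\tag{14}$$

By (10) and Theorem 2, $\bar\Sigma_n(v)\xrightarrow{P}\Sigma(v)$. By (11), (12) and $nh^5\to0$,

$$(nh)^{1/2}U_n(v)=\sum_iy_i+o_p(1),\qquad y_i=(nh)^{1/2}w_i(v)\xi_i.$$

The $y_i$ are i.i.d. with mean zero, and Lemma A.1 gives

$$\sum_iEy_iy_i^T=\int K(s)^2\Sigma(v+hs)\,ds\to\nu_0\Sigma(v),\qquad \sum_iE|y_i|^4\le\frac C{nh}\to0.$$

By Lyapunov's theorem, $\sum_iy_i\xrightarrow{\mathcal D}N(0,\nu_0\Sigma(v))$. The result follows from (14). □

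PROOF OF THEOREM 4. By Lemma A.1(i), $ER_n=\Sigma\rho_h$. Thus $\rho_h=O(h^2)$ by (12), and (5) shows that $\rho_h=0$ when $\beta$ is constant.

We first linearize the estimator. Let $\|\cdot\|_2$ be the norm of $L^2[a,b]$, and note that $h^2=o((nh)^{-1/2})$. Integrating the variance bounds in (8) and (12) over $v$ shows, by (11), that $\|U_n\|_2=O_p((nh)^{-1/2})$. By (13), $\|\hat\beta-\beta\|_2$ has the same order. By Lemma A.1(ii),

$$\Big|\bar\Sigma_n(v)-\sum_iw_i(v)J(X_i,\beta(v))\Big|\le\kappa_n\{\varepsilon_n+C|\hat\beta(v)-\beta(v)|\}.$$

The sum on the left has mean $\Sigma(v)+O(h^2)$ and variance $O((nh)^{-1})$, by Lemma A.2. So $\|\bar\Sigma_n-\Sigma\|_2=O_p((nh)^{-1/2})$ as well. Now (14), the Cauchy–Schwarz inequality and $nh^2\to\infty$ give

$$\int_a^b|\hat\beta-\beta-\Sigma^{-1}U_n|\le C\|\bar\Sigma_n-\Sigma\|_2\|\hat\beta-\beta\|_2=O_p((nh)^{-1})=o_p(n^{-1/2}).$$

Make two replacements in (11). Replacing $R_n$ by its mean costs $O_p((h/n)^{1/2})$ in $L^2[a,b]$, by (12). Replacing $D_n(X_i,\beta(v))$ by $D_n(X_i,\beta(V_i))$ costs at most $Ch\kappa_n\varepsilon_n$, because $\partial D_n/\partial\theta=J_n-J$. Both errors are $o_p(n^{-1/2})$. Integration gives, uniformly in $v$,

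$$n^{1/2}\Big\{\hat B(v)-B(v)-\int_a^v\rho_h\Big\}=n^{-1/2}\sum_i\Delta_iG_v(V_i)\{\zeta_i-\bar Z(X_i,\beta(V_i))\}+o_p(1),\tag{15}$$

where $G_v(u)=\int_a^v\Sigma(x)^{-1}K_h(u-x)\,dx$.

The sum in (15) has compensator zero, since for all $(t,u)$

$$\sum_iY_i(t)e^{\beta(u)^TZ_i(t)}\{Z_i(t)-\bar Z(t,\beta(u))\}=0.$$

Let $m^*(t,u)$ equal $\bar Z(t,\beta(u))$ when $|D_n(t,\beta(u))|\le n^{-1/4}$, and $m(t,\beta(u))$ otherwise. This process is predictable and bounded. The event $\{\varepsilon_n\le n^{-1/4}\}$ has probability tending to one, and on it the leading term of (15) equals, for all $v$,

$$L_n(v)=\mathcal M_n(H^v),\qquad H_i^v(t,u)=G_v(u)\{Z_i(t)-m^*(t,u)\}.$$

For $r=|v-v'|$, the function $g=|G_v-G_{v'}|$ satisfies $\int g\le Cr$ and $g\le C\min(1,r/h)$. Thus $L_n$ has continuous paths, $\int g^2\le Cr$ and $\int g^4\le Cr^2/h$. Lemma A.3 gives

$$E|L_n(v)-L_n(v')|^4\le Cr^2\{1+(nh)^{-1}\}.$$

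As $L_n(a)=0$, the sequence $L_n$ is tight.

For fixed $v$, $G_v(u)$ converges boundedly to $\Sigma(u)^{-1}I(a<u\le v)$ for $u\ne a,v$. The integrands of $L_n(v)$ and $\tilde W_{\Sigma^{-1}}(v)$ differ by at most $g_n(u)(1+|Z_i(t)|)$, where

$$g_n(u)=C\{|G_v(u)-\Sigma(u)^{-1}I(a<u\le v)|+n^{-1/4}\}.$$

By Lemma A.3 and dominated convergence, $L_n(v)-\tilde W_{\Sigma^{-1}}(v)\xrightarrow{P}0$. Theorem 1 now identifies the finite-dimensional limits, so $L_n$ converges weakly to $W_{\Sigma^{-1}}$.

Finally, (10) and Theorem 2 show that $\hat A\to\Sigma^{-1}$ uniformly in probability. Replacing $\hat A$, $J_n$ and $\hat\beta$ in (6) by $\Sigma^{-1}$, $J$ and $\beta$ therefore costs $o_p(1)$ uniformly in $v$. What remains is an average of bounded i.i.d. matrices with mean $\int_a^v\Sigma^{-1}$, and it converges for each $v$ by the law of large numbers. The convergence is uniform because the associated quadratic forms are nondecreasing in $v$ and have continuous limits. □
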